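# A row sum proof of the uniqueness theorem for optimal completions of pairwise comparison matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bozóki, Fülöp and Rónyai proved that an incomplete pairwise comparison matrix has a unique completion of minimal Perron eigenvalue if and only if its graph is connected. We give a short proof. The largest row sum is minimized over all matrices that are positively diagonally similar to a completion. This auxiliary problem has exactly one solution, whatever the graph is. Existence, both directions of the theorem, and the dimension of the optimal set in logarithmic coordinates follow together. The tools are the positive eigenvector of a positive matrix, compactness, and the arithmetic-geometric mean inequality for two numbers. The corresponding theorem for the Logarithmic Least Squares Method is also proved.

**Keywords:** Incomplete pairwise comparison matrix, Perron eigenvalue, Diagonal similarity, Connected graph

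## 1 Introduction

In multi-attribute decision making, the weights of $n$ objects are often derived from estimates $a_{ij}$ of their ratios. The estimates form a *pairwise comparison matrix* $\mathbf A=[a_{ij}]$, with $a_{ij}>0$ and $a_{ji}=1/a_{ij}$ for all $i,j$.

The **Eigenvector Method** (*EM*) of Saaty [14] takes the Perron eigenvector of $\mathbf A$ as the weight vector, and measures inconsistency by the Perron eigenvalue $\lambda_{max}(\mathbf A)$. The **Logarithmic Least Squares Method** (*LLSM*) [5] fits the numbers $\log(w_i/w_j)$ to the numbers $\log a_{ij}$.

Harker [9] studied matrices in which some comparisons are missing. Shiraishi, Obata and Daigo [15] proposed filling the gaps by solving

$$\min\{\lambda_{max}(\mathbf B):\ \mathbf B \text{ is a completion of } \mathbf A\}. \tag{1}$$

Bozóki, Fülöp and Rónyai [4, Theorem 2] showed that (1) has a unique solution exactly when the graph of the known comparisons is connected. They also determined the dimension of the optimal set for an arbitrary graph [4, Theorem 3], and obtained the same uniqueness criterion for *LLSM* [4, Theorem 4]. The *LLSM* criterion goes back to Kaiser and Serlin [11]. For the *EM* criterion, the recent survey of Csató and Bozóki [6] refers to [4], and we know of no shorter published proof.

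The proof in [4] starts from the logconvexity of the Perron eigenvalue, following Kingman [12] and Aupetit and Genest [2]. The identity theorem for analytic functions, together with the simplicity of the Perron eigenvalue and the continuity of eigenvalues, then gives strict convexity or constancy along each line. Estimates on closed walks exclude constancy and give existence for connected graphs. Disconnected graphs are treated by a further reduction.

Part of that argument can be replaced by a theorem of Nussbaum [13, Theorem 1.1], reproduced with its proof in [1]. Using Hölder's inequality and the subinvariance theorem, it shows that equality in Kingman's inequality for two irreducible matrices means diagonal similarity up to a scalar factor. Hence any two solutions of (1) are diagonally similar. This is the closest earlier argument to ours. It does not address the existence of a solution, so on this route a bound on the missing entries, the continuity of $\lambda_{max}$, and the reduction for disconnected graphs remain to be supplied.

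We instead enlarge the feasible set by diagonal similarities and minimize the largest row sum. Reciprocity makes the sublevel sets of this function bounded for every graph, so existence is immediate. Uniqueness takes one chain of inequalities, and the graph enters only in a final dimension count.

The ingredients are known. Describing $\lambda_{max}$ by row sums of diagonally similar matrices is the classical Collatz–Wielandt idea [10, Chapter 8]. It underlies the geometric programming formulation in [3, Section 4.5.4], and Fülöp [7] applied it to *EM*. Scaling to constant row sums is used for reciprocal matrices by Furtado and Johnson [8, Lemma 2]. Our chain (6) is an elementary form of Nussbaum's averaging argument. Our contribution is to apply these ideas to the auxiliary problem, which removes the separate stages listed above.

Section 2 fixes the notation. The theorem on (1) is proved in Section 3, and *LLSM* is treated in Section 4. No result of [4] or [13] is used. From the theory of positive matrices we need only the following.

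**Perron's theorem** [10, Section 8.2]. *A square matrix $\mathbf M$ with positive entries has an eigenvector with positive entries belonging to its spectral radius $\lambda_{max}(\mathbf M)$.*

## 2 Completions, diagonal similarities and the graph

### 2.1 Incomplete matrices and their graphs

In an *incomplete pairwise comparison matrix* $\mathbf A$ of size $n\times n$, the diagonal entries equal $1$, and each off-diagonal pair $a_{ij},a_{ji}$ is either missing or consists of two positive reciprocal numbers. A *completion* is a pairwise comparison matrix that agrees with all known entries.

The graph $G=(V,E)$ of $\mathbf A$ has vertex set $V=\{1,\dots,n\}$, and $\{i,j\}\in E$ if $i\ne j$ and $a_{ij}$ is known. Let $s$ be the number of its connected components. The space

$$K=\{\mathbf z\in\mathbb R^n:\ z_i=z_j \text{ for all } \{i,j\}\in E\}$$

consists of the vectors that are constant on each component, so $\dim K=s$.

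### 2.2 Logarithmic coordinates

Taking entrywise logarithms identifies the completions with the points of the nonempty affine space

$$\mathcal C=\{\mathbf X\in\mathbb R^{n\times n}:\ \mathbf X^T=-\mathbf X,\ \ x_{ij}=\log a_{ij}\text{ for all }\{i,j\}\in E\}.$$

For $\mathbf z\in\mathbb R^n$, let $\Delta(\mathbf z)$ be the matrix with $(i,j)$ entry $z_j-z_i$. Put

$$\mathcal D=\{\Delta(\mathbf z):\mathbf z\in\mathbb R^n\},\qquad \mathcal S=\mathcal C+\mathcal D .$$

Then $\mathcal D$ is a linear space, and $\mathcal S$ is an affine space of skew-symmetric matrices. In particular, $\mathcal S$ is closed and convex.

For a real $n\times n$ matrix $\mathbf X$, write

$$\lambda(\mathbf X)=\lambda_{max}\big([e^{x_{ij}}]\big),\qquad r_i(\mathbf X)=\sum_{j=1}^n e^{x_{ij}},\qquad r(\mathbf X)=\max_i r_i(\mathbf X).$$

Problem (1) asks for the minimizers of $\lambda$ on $\mathcal C$.

## 3 The eigenvalue-optimal completions

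We first record three standard facts.

**Lemma 1.** *Let $\mathbf X$ be a real $n\times n$ matrix.*

*(a) The function $\lambda$ is constant on $\mathbf X+\mathcal D$.*

*(b) There is an $\widehat{\mathbf X}\in\mathbf X+\mathcal D$ with $r_i(\widehat{\mathbf X})=\lambda(\mathbf X)$ for all $i$.*

*(c) There are $p_1,\dots,p_n>0$ with sum $1$ such that $\lambda(\mathbf X)=\sum_i p_i\,r_i(\mathbf X)$. In particular, $\lambda(\mathbf X)\le r(\mathbf X)$.*

**Proof of Lemma 1:** Let $\mathbf M=[e^{x_{ij}}]$. Adding $\Delta(\mathbf z)$ to $\mathbf X$ replaces $\mathbf M$ by $\mathbf D^{-1}\mathbf M\mathbf D$, where $\mathbf D=\operatorname{diag}(e^{z_1},\dots,e^{z_n})$. This gives (a).

For (b), take a positive $\mathbf w$ with $\mathbf M\mathbf w=\lambda(\mathbf X)\mathbf w$, and set $z_i=\log w_i$. The $i$-th row sum of $\mathbf D^{-1}\mathbf M\mathbf D$ is $(\mathbf M\mathbf w)_i/w_i=\lambda(\mathbf X)$.

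For (c), Perron's theorem for $\mathbf M^T$ gives a positive $\mathbf p$ with sum $1$ and $\mathbf p^T\mathbf M=\lambda(\mathbf X)\mathbf p^T$. Multiply this equation on the right by the all-ones vector. $\square$

The following statement contains Theorems 2 and 3 of [4].

**Theorem 1.** *For every incomplete pairwise comparison matrix, the minimum in (1) is attained, and the entrywise logarithms of the optimal completions form an affine space of dimension $s-1$. In particular, the optimal completion is unique if and only if $G$ is connected.*

**Proof of Theorem 1:** Consider the auxiliary problem

$$\min\{r(\mathbf X):\ \mathbf X\in\mathcal S\}. \tag{2}$$

*Problem (2) has a solution.* Skew-symmetry gives

$$r(\mathbf X)\ge \max\{e^{x_{ij}},e^{x_{ji}}\}=e^{|x_{ij}|}\qquad(\mathbf X\in\mathcal S,\ \ 1\le i,j\le n). \tag{3}$$

Thus the continuous function $r$ has compact sublevel sets in $\mathcal S$, and attains its minimum at some $\mathbf U\in\mathcal S$. Put

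$$\Lambda=r(\mathbf U). \tag{4}$$

If $\mathbf X\in\mathcal S$, then $\widehat{\mathbf X}\in\mathcal S$, so Lemma 1(b) yields

$$\lambda(\mathbf X)=r(\widehat{\mathbf X})\ge\Lambda\qquad(\mathbf X\in\mathcal S). \tag{5}$$

*The solution of (2) is unique.* Suppose that $\mathbf Y\in\mathcal S$ and $r(\mathbf Y)=\Lambda$. Apply (5) and Lemma 1(c) to the midpoint $(\mathbf U+\mathbf Y)/2\in\mathcal S$, and then use the arithmetic-geometric mean inequality:

$$\Lambda\ \le\ \lambda\Big(\frac{\mathbf U+\mathbf Y}{2}\Big)\ =\ \sum_{i,j}p_i\sqrt{e^{u_{ij}}e^{y_{ij}}}\ \le\ \sum_{i,j}p_i\,\frac{e^{u_{ij}}+e^{y_{ij}}}{2}\ \le\ \Lambda. \tag{6}$$

The last step holds because all $r_i(\mathbf U)$ and $r_i(\mathbf Y)$ are at most $\Lambda$. Since every $p_i$ is positive, the two means are equal in every term. Hence $\mathbf Y=\mathbf U$.

*Return to (1).* By (4), (5) and Lemma 1(a), (c), we have $\lambda=\Lambda$ on $\mathbf U+\mathcal D$. Conversely, if $\mathbf X\in\mathcal S$ and $\lambda(\mathbf X)=\Lambda$, then $\widehat{\mathbf X}$ solves (2). So $\widehat{\mathbf X}=\mathbf U$, and $\mathbf X\in\mathbf U+\mathcal D$.

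As $\mathbf U\in\mathcal C+\mathcal D$, the set $\mathbf U+\mathcal D$ contains some $\mathbf C\in\mathcal C$. Therefore the minimum of $\lambda$ on $\mathcal C$ is $\Lambda$, and the set of minimizers is

$$\mathcal C\cap(\mathbf C+\mathcal D)=\mathbf C+\Delta(K).$$

Here we used that adding $\Delta(\mathbf z)$ preserves the known entries exactly when $\mathbf z\in K$. The kernel of $\Delta$ is the line of constant vectors, which lies in $K$. Hence $\dim\Delta(K)=s-1$. $\square$

**Example 1.** Let $n=3$, and let $a_{12}=2$ be the only comparison given, so that $s=2$. Then $\mathcal S$ contains all skew-symmetric matrices. Since $e^x+e^{-x}\ge2$, the three row sums add up to at least $9$. Thus $\mathbf U=\mathbf 0$ and $\Lambda=3$. The optimal completions are

$$\begin{pmatrix}1&2&2t\\ 1/2&1&t\\ 1/(2t)&1/t&1\end{pmatrix},\qquad t>0.$$

The unbounded solution set of (1) corresponds to a single solution of (2).

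**Remark 1.** Convexity of $\lambda$ was not needed above, but the strict convexity statements of [4, Proposition 2 and Corollary 3] also follow from Lemma 1. Let $\mathbf X,\mathbf Y\in\mathcal C$ and $0<t<1$. Apply part (c) to $t\widehat{\mathbf X}+(1-t)\widehat{\mathbf Y}$. By (a), (b) and the convexity of the exponential function,

$$\lambda\big(t\mathbf X+(1-t)\mathbf Y\big)=\sum_{i,j}p_i\,e^{t\hat x_{ij}+(1-t)\hat y_{ij}}\le t\lambda(\mathbf X)+(1-t)\lambda(\mathbf Y).$$

Equality forces $\widehat{\mathbf X}=\widehat{\mathbf Y}$, and hence $\mathbf X-\mathbf Y\in\Delta(K)$. So $\lambda$ is constant on the lines of $\mathcal C$ with direction in $\Delta(K)$, and strictly convex on all other lines of $\mathcal C$. If $G$ is connected, then $\Delta(K)=\{\mathbf 0\}$ and $\lambda$ is strictly convex on $\mathcal C$. These facts are also consequences of Nussbaum's theorem.

## 4 The logarithmic least squares weights

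For an incomplete matrix, *LLSM* minimizes

$$\sum_{(i,j):\,\{i,j\}\in E}\Big(\log a_{ij}-\log\frac{w_i}{w_j}\Big)^2 \tag{7}$$

over positive vectors $\mathbf w$ with $\sum_i w_i=1$. For completeness we include the standard projection argument, which leads to the same space $K$.

**Theorem 2** ([11], [4, Theorem 4]). *Problem (7) always has an optimal solution. It is unique if and only if $G$ is connected.*

**Proof of Theorem 2:** Setting $z_i=\log w_i$ identifies the normalized weight vectors with the vectors $\mathbf z\in\mathbb R^n$ modulo constant vectors. Define $T\mathbf z=(z_i-z_j)$ and $\mathbf b=(\log a_{ij})$, both indexed by the ordered pairs in (7). The objective is $\|\mathbf b-T\mathbf z\|^2$. It is minimal exactly when $T\mathbf z$ is the orthogonal projection of $\mathbf b$ onto the range of $T$. The minimizers therefore form a translate of $\ker T=K$. Modulo constant vectors, this set has dimension $s-1$. $\square$

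## 5 Conclusion

For every comparison graph, the eigenvalue minimization problem (1) is governed by one matrix, the unique minimizer of the largest row sum in (2). The optimal completions are exactly the completions obtained from $[e^{u_{ij}}]$ by a positive diagonal similarity.

Such a similarity preserves the known comparisons precisely when its diagonal is constant on each component of the graph. This leaves one free factor per component, and a common factor has no effect. The optimal *LLSM* weights have the same freedom, which explains why connectedness is the uniqueness criterion for both methods.

## References

[1] L. Altenberg, A sharpened condition for strict log-convexity of the spectral radius via the bipartite graph. *Linear Algebra and its Applications* 438(9)(2013), 3702–3718.

[2] B. Aupetit and C. Genest, On some useful properties of the Perron eigenvalue of a positive reciprocal matrix in the context of the analytic hierarchy process. *European Journal of Operational Research* 70(1993), 263–268.

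[3] S. Boyd and L. Vandenberghe, *Convex Optimization* (Cambridge University Press, 2004).

[4] S. Bozóki, J. Fülöp and L. Rónyai, On optimal completions of incomplete pairwise comparison matrices. *Mathematical and Computer Modelling* 52(1–2)(2010), 318–333.

[5] G. Crawford and C. Williams, A note on the analysis of subjective judgment matrices. *Journal of Mathematical Psychology* 29(1985), 387–405.

[6] L. Csató and S. Bozóki, Incomplete pairwise comparison matrices and their applications. arXiv:2603.26552 (2026).

[7] J. Fülöp, An optimization approach for the eigenvalue method. Talk at the VOCAL conference, Veszprém, 2012 (cited from memory, for attribution only).

[8] S. Furtado and C.R. Johnson, Efficiency analysis for the Perron vector of a reciprocal matrix. arXiv:2404.13713 (2024).

[9] P.T. Harker, Incomplete pairwise comparisons in the analytic hierarchy process. *Mathematical Modelling* 9(11)(1987), 837–848.

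[10] R.A. Horn and C.R. Johnson, *Matrix Analysis* (Cambridge University Press, 1985).

[11] H.F. Kaiser and R.C. Serlin, Contributions to the method of paired comparisons. *Applied Psychological Measurement* 2(3)(1978), 423–432.

[12] J.F.C. Kingman, A convexity property of positive matrices. *The Quarterly Journal of Mathematics* 12(1961), 283–284.

[13] R.D. Nussbaum, Convexity and log convexity for the spectral radius. *Linear Algebra and its Applications* 73(1986), 59–122.

[14] T.L. Saaty, A scaling method for priorities in hierarchical structures. *Journal of Mathematical Psychology* 15(1977), 234–281.

[15] S. Shiraishi, T. Obata and M. Daigo, Properties of a positive reciprocal matrix and their application to AHP. *Journal of the Operations Research Society of Japan* 41(3)(1998), 404–414.
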